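# Tight Smoothness Bounds for Online Matching with Unreliable Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bipartite matching in the unreliable guidance model of Dallot, Emek, Gil, Pacut and Schmid. Each arriving node is told its partner in a maximum matching, but with probability $\beta$ this suggestion is replaced by an adversarial one. The previous guarantee does not exceed $1-1/e$ once $\beta\ge0.42$. We give an integral algorithm with competitive ratio
$$\max\Big\{\frac1{1+\beta},\ 1-\frac1e+\frac{(1-\beta)^2}{16e}\Big\},$$
which is strictly better for every $0<\beta<1$ and always beats $1-1/e$. We prove that the quadratic order of the gain as $\beta\to1$ is optimal. When the adversary may remember which earlier rounds were corrupted, we determine the optimal ratio of fractional algorithms exactly, for every $\beta$. Against this adversary, our integral algorithm is within $0.04$ of optimal for all $\beta$, and within $\beta^{2+1/\beta}$ for $\beta\le0.6$.

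## 1 Introduction

A learning-augmented online algorithm, in the sense of Lykouris and Vassilvitskii [13], receives predictions that may be wrong. It is judged by its ratio under correct predictions (*consistency*), under arbitrary ones (*robustness*), and in between (*smoothness*).

Dallot et al. [3] made smoothness a function of one number in their model of *online algorithms with unreliable guidance (OAG)*. Every request comes with a suggested answer, which is corrupted independently with probability $\beta$. For bipartite matching they propose Ranking-DTB, which follows a feasible suggestion with probability $\tau$ and otherwise runs Ranking [11]. Their Theorem 1 states the ratio
$$S(\tau,\beta)=\max\Big\{\frac12,\ (1-\beta\tau)\,\frac{1-e^{-(1-\tau)}}{1-\tau}\Big\}.$$
This leaves three issues open.

**Heavy corruption.** For $\beta\ge0.42$ the bound is maximized at $\tau=0$. It thus advises discarding a predictor that is right 58% of the time.

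**Light corruption.** For small $\beta$ the best value is $1-\beta$, which charges a full edge to every corrupted round.

**Impossibility results.** To our knowledge, no upper bound was known for $0<\beta<1$.

This leads to our question: *how much is guidance worth, as a function of $\beta$?*

### 1.1 The Optimal Smoothness Curve

For $0<\beta<1$ put $T=\ln(1/\beta)/\beta$. Let $g$ vanish on $(-\infty,0)$ and satisfy
$$g(t)+\int_{t-T}^{t}g(s)\,ds=1\qquad(t\ge0).\tag{1}$$
Let $L$ solve $\int_0^Lg=1$, and define
$$c^*(\beta)=\int_0^Le^{-\beta t}g(t)\,dt .$$
We call a corruption *reactive* if it may depend on which earlier rounds were corrupted. We show that $c^*(\beta)$ is exactly the best ratio of a fractional algorithm against reactive corruption.

### 1.2 Boosting the Suggested Node

Ranking-DTB decides whether to trust a suggestion without looking at its rank. Our integral algorithm, *Boosted-Ranking*, improves the rank of the suggested node for one round and then lets it compete with the other neighbors. For small $\tau$ the suggestion changes the decision only in a near tie. Good guidance then gains an amount of order $\tau$, while bad guidance loses only an amount of order $\tau^2$.

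### 1.3 Our Technical Contributions

Section 3 analyzes Boosted-Ranking, Section 4 gives a $c^*(\beta)$-competitive fractional algorithm, and Section 5 proves the upper bounds. Throughout, $p=1-\beta$.

| $\beta$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | $\beta\to1$ |
|---|---|---|---|---|---|---|---|
| stated in [3] | .900 | .800 | .700 | .633 | .632 | .632 | $1-\frac1e$ |
| Boosted-Ranking | .909 | .833 | .769 | .714 | .667 | .638 | $\ge1-\frac1e+\frac{p^2}{16e}$ |
| fractional optimum $c^*$ | .909 | .833 | .770 | .722 | .689 | .667 | $1-\frac1e+\frac{p^2}{2e}+O(p^3)$ |

*Table 1. Competitive ratios, rounded, with the best $\tau$ in the first two rows.*

We compare against $S(\tau,\beta)$ as stated, although Appendix E shows that the statement in [3] is too strong. With the guide fixed there, Ranking-DTB has consistency at most $3/4<S(\frac12,0)$ at $\tau=\frac12$. Also, its *anytime* ratio at $\beta=1$ is only $1/2$. None of our proofs uses a result of [3].

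### 1.4 Limitations

We do not determine the integral optimum exactly. The exact fractional result concerns reactive corruption. For the fixed corruption sequences of [3], all our algorithmic guarantees hold, but our upper bounds match them only asymptotically at the two ends of the range of $\beta$. Only the ratio $1/(1+\beta)$ is proved in the anytime sense.

The upper bounds assume the guide used in [3], which suggests a maximum matching. An unrestricted guide could use node names to encode other information, which is the subject of advice complexity [5].

## 2 Model

**Online matching.** A bipartite graph $G=(U,V,E)$ and an arrival order of the *requests* $U$ are fixed in advance. A request $u$ reveals its neighborhood $N(u)$. An integral algorithm may then match $u$ to a free neighbor. A fractional algorithm distributes at most one unit over $N(u)$, keeping the total *level* $x_v$ of each $v\in V$ at most $1$. Decisions are irrevocable.

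**Guide and corruption.** The guide fixes a maximum matching $M^*$ and suggests to $u$ its partner in $M^*$, if it has one. Each round is *bad* independently with probability $\beta$, and in a bad round the adversary supplies the guidance.

A *static* corruption is a sequence of bad suggestions fixed together with the instance, as in [3]. A *reactive* corruption may also depend on which earlier rounds were bad. Neither sees the algorithm's random bits. As in the pseudocode of Ranking-DTB, algorithms may keep random ranks between rounds.

**Competitiveness.** An algorithm is $c$-competitive if its expected payoff is at least $c|M^*|-O(1)$ for every instance and corruption. It is *anytime* $c$-competitive [3] if the same holds on every time interval, conditioned on any possible earlier answers, against the best continuation of those answers.

Our algorithms need no additive constant. Our upper bounds allow one, and they also allow randomization, unlimited memory and knowledge of $\beta$.

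## 3 Integral Matching

Boosted-Ranking gives each $v\in V$ a uniform rank $y_v\in[0,1]$. Let $Y$ be the lowest rank among the free neighbors of a request. The request takes the suggested node if it is a free neighbor of rank below
$$\varphi(Y)=Y+\tau(1-Y),$$
and otherwise takes the free neighbor of rank $Y$. Pseudocode is in Appendix B.1.

**Theorem 1.** *For every $\beta\in[0,1]$, against reactive corruption, Boosted-Ranking has competitive ratio at least*

- *(a) $\displaystyle 1-\frac1e+\frac{(1-\beta)\tau-2\beta\tau^2}{2e}$ if $0\le\tau\le\frac25$;*
- *(b) $\displaystyle\frac1{1+\beta}$ if $\tau=1$.*

*The ratio in (b) also holds anytime, with a guide that recomputes its matching in each round.*

*Proof.* See Appendix B.6.

The algorithm does not need to know $\beta$. Both bounds decrease in $\beta$, so an upper bound on $\beta$ suffices for tuning $\tau$.

**Corollary 2.** *For $0<\beta<1$, the better of $\tau=1$ and $\tau=p/4$ gives ratio at least*
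$$\max\Big\{\frac1{1+\beta},\,1-\frac1e+\frac{p^2}{16e}\Big\}>\max_\tau S(\tau,\beta).$$
*Moreover, for each $\tau$, a single algorithm has ratio at least $\frac{\tau}{1+\beta}+(1-\tau)(1-\frac1e)\ge S(\tau,\beta)$ for all $\beta$ simultaneously.*

*Proof.* See Appendix B.7.

The proof of Theorem 1(a) uses the gain sharing of Devanur, Jain and Kleinberg [4], in the language of prices [6]. Fix $\tau\le2/5$ and an edge $(u,v)\in M^*$, and condition on which rounds before $u$ were bad. This fixes all earlier guidance and the bad guidance $h$ for $u$. The ranks remain independent and uniform. Below, "free" means free when $u$ arrives. We ignore ties, which have probability zero.

**Removing a node.** Let $v_0$ be the free neighbor of $u$ of lowest rank, and let $Y$ be its rank, with $Y=\infty$ if there is none. Define $Y^{-z}$ in the same way for the run on $G-z$ with the same ranks and guidance. The usual monotonicity of Ranking survives boosting.

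**Lemma 3 (Node Removal).** *Let $z\in V$ and fix all ranks except $y_z$. Then $Y\le Y^{-z}$. There is a threshold $\xi_z\in[0,1]$ such that $z$ is free exactly when $y_z>\xi_z$. If $z$ is free, the runs on $G$ and $G-z$ agree before $u$.*

*Proof.* See Appendix B.2.

**Prices.** Put $d=\frac23\beta\tau^2$ and define on $[0,1]$
$$w(y)=1-p\tau(1-y)+d(2-y),\qquad f(y)=\frac1{w(y)}\exp\Big(-\int_y^1\frac{ds}{w(s)}\Big),$$
$$F(y)=\int_0^yf,\qquad\Lambda(y)=\tfrac23\tau^2(1-y)f(y),\qquad\rho=f+\beta\Lambda .$$
Set $\Lambda(\infty)=0$ and $\rho(\infty)=1$. When a request is matched to $z$, the node $z$ receives the share $f(y_z)$ and the request receives $1-f(y_z)$.

**Lemma 4 (Prices).**

- *(i) $F+1-wf$ is a constant $c$, and $c=F(1)\ge1-\frac1e+\frac{p\tau-2\beta\tau^2}{2e}$.*
- *(ii) $f$ is increasing, $0<f\le\rho\le1$, and $\rho'\ge\frac34\beta f$.*
- *(iii) $\Lambda$ is nonincreasing, and $\int_\theta^{\varphi(\theta)}(f(y)-f(\theta))\,dy\le\Lambda(\theta)$ for all $\theta\in[0,1]$.*

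*Proof.* See Appendix B.3.

**The cost of bad guidance.** Let $Z$ be the sum of the shares of $u$ and $v$ just after $u$ is served. Let $Z_{\rm g}$, $Z_{\rm b}$ and $Z_0$ be its values if $u$ receives good guidance, bad guidance, or none. Bad guidance can make $u$ pay a higher price, and it can divert $u$ from $v$. We bound both effects by averaging over the rank of $h$.

**Lemma 5 (Bad Guidance).**
$$\mathbb E[Z_0-Z_{\rm b}]\le\mathbb E\big[\Lambda(Y)+\tau f(y_v)\mathbf 1\{v_0=v,\ Y^{-v}<\infty\}\big].$$

*Proof.* See Appendix B.4.

The second term is linear in $\tau$. However, it arises only when $v$ is the cheapest neighbor, and then $u$ pays less than the standard analysis assumes. This surplus covers the loss unless $y_v$ is within $O(\tau)$ of the next free rank, so the net loss is quadratic.

**Lemma 6 (Edge Lemma).** $p\,\mathbb E[Z_{\rm g}]+\beta\,\mathbb E[Z_{\rm b}]\ge c$.

*Proof.* See Appendix B.5.

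## 4 Fractional Matching

Our fractional algorithm, *Reserve-and-Fill* (Appendix C.1), is a variant of water-filling [10]. Like Push-and-Waterfill of Choo, Jin and Shin [2], it raises the suggested node above the water level. Their algorithm pushes to a fixed height. Ours pushes to a height that depends on the water level, and it reserves the mass for the push *before* reading the guidance. Bad guidance therefore cannot lower the water level of the current round.

**Theorem 7.** *For $0<\beta<1$, Reserve-and-Fill is deterministic and $c^*(\beta)$-competitive against reactive corruption. It keeps this ratio if the true corruption probability is smaller than $\beta$.*

*Proof.* See Appendix C.3.

**The push height.** Equation (1) is equivalent to $g(0)=1$ and $g'(t)=-g(t)+g(t-T)$, which can be solved successively on intervals of length $T$. This gives $e^{-t}\le g(t)\le1$ for $t\ge0$. Also $\int_0^\infty g=\infty$, since otherwise (1) would force $g\to1$. Hence $L$ is well defined.

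The function $\Theta(t)=1-\int_0^tg$ equals $1$ for $t\le0$ and decreases bijectively from $[0,L]$ onto $[0,1]$. For $t\in[0,L]$, define a price $q$ and a push height $\psi$ by
$$q(\Theta(t))=e^{-\beta t},\qquad\psi(\Theta(t))=\Theta(t-T),$$
and let $Q(x)=\int_0^xq$. Then $q$ is increasing with values in $(0,1]$, $\psi$ is continuous with $\psi(\theta)\ge\theta$, and $Q(1)=c^*(\beta)$. By (1),
$$1-\psi(\theta)+\theta=g(t)>0\qquad\text{for }\theta=\Theta(t).\tag{2}$$

**Lemma 8 (Balance Identity).** *For every $\theta\in[0,1]$, with $\psi=\psi(\theta)$,*
$$(1-\psi+\theta)(1-q(\theta))+\int_\theta^{\psi}(1-q)+\beta Q(\theta)+pQ(\psi)=c^*(\beta).$$

*Proof.* See Appendix C.2.

## 5 Upper Bounds

**Theorem 9.** *Let $0<\beta<1$. The competitive ratio of every randomized algorithm, fractional or integral, is*

- *(a) at most $c^*(\beta)$ against reactive corruption;*
- *(b) at most $1-\beta^{1/(1-\beta)}$ against static corruption, which is $1-\beta+O(\beta^2\log\frac1\beta)$ as $\beta\to0$;*
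- *(c) at most $1-\frac1e+\frac{p^2}{2e}+O(p^3)$ against static corruption, as $\beta\to1$.*

*Proof.* See Appendix D.3.

**Decoys.** We use the randomly labeled upper triangular graph of [11]. Good guidance names a node that is about to receive its last edge. Bad guidance names a *decoy*, a node that is certain to keep receiving edges for some time. We choose this time so that waiting on a suggested node is no better than filling it at once. In the next lemma, $T$ and $L$ are general parameters.

**Lemma 10 (Decoy Lemma).** *Let $\lambda\in\{\beta,1\}$, $T\ge0$ and $\kappa>0$ satisfy*
$$\beta e^{\kappa T}\le1,\qquad\kappa+(\lambda-\beta)(e^{\kappa T}-1)\le\beta.\tag{3}$$
*Let $\mu$ vanish on $(-\infty,0)$ and solve $\mu(0)=1$, $\mu'(t)=-(1+\lambda)\mu(t)+\lambda\mu(t-T)$. Suppose $\int_0^Le^{\kappa t}\mu(t)\,dt=1$. Then no algorithm has ratio above $\int_0^L\mu$, against reactive corruption if $\lambda=\beta$ and against static corruption if $\lambda=1$.*

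*Proof.* See Appendix D.1.

**The shape of the curve.** To compare $c^*$ with Theorem 1, we evaluate it in two ranges.

**Lemma 11.** *(i) Let $\beta\le0.6$ and let $s>0$ solve $e^s-1-s=\beta^{1/\beta}$. Then*
$$c^*(\beta)=\frac1{1+\beta}+\frac{\beta^2}{1+\beta}\int_0^se^{-\beta r}(1-e^{-r})\,dr\le\frac1{1+\beta}+\beta^{2+1/\beta}.$$
*(ii) As $\beta\to1$, $c^*(\beta)=1-\frac1e+\frac{p^2}{2e}+O(p^3)$.*

*Proof.* See Appendix D.2.

**Corollary 12.** *Against reactive corruption, the optimal fractional ratio is exactly $c^*(\beta)$. The ratio of tuned Boosted-Ranking is within $0.04$ of it for all $\beta$, and within $\beta^{2+1/\beta}$ for $\beta\le0.6$.*

*Against either kind of corruption, as $\beta\to1$, the optimal integral ratio is $1-\frac1e+\Theta(p^2)$ and the optimal fractional ratio is $1-\frac1e+\frac{p^2}{2e}+O(p^3)$.*

*Proof.* See Appendix D.4.

## 6 Conclusion

Guidance improves online matching at every corruption rate below one, and its value vanishes quadratically as the rate approaches one. The main open question is whether an integral algorithm attains $c^*(\beta)$. The exact curve for static corruption and the optimal anytime ratio also remain open.

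## References

1. D. Choo, T. Gouleakis, C. K. Ling, A. Bhattacharyya. Online bipartite matching with imperfect advice. ICML 2024.
2. D. Choo, B. Jin, Y. Shin. Learning-augmented online bipartite fractional matching. NeurIPS 2025.
3. J. Dallot, Y. Emek, Y. Gil, M. Pacut, S. Schmid. Online algorithms with unreliable guidance. arXiv:2602.20706, 2026.
4. N. Devanur, K. Jain, R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. SODA 2013.
5. C. Dürr, C. Konrad, M. Renault. On the power of advice and randomization for online bipartite matching. ESA 2016.
6. A. Eden, M. Feldman, A. Fiat, K. Segal. An economics-based analysis of RANKING for online bipartite matching. SOSA 2021.
7. Y. Emek, Y. Gil, M. Pacut, S. Schmid. Online algorithms with randomly infused advice. ESA 2023.
8. A. Gupta, D. Panigrahi, B. Subercaseaux, K. Sun. Augmenting online algorithms with ε-accurate predictions. NeurIPS 2022.
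9. B. Jin, W. Ma. Online bipartite matching with advice: tight robustness-consistency tradeoffs for the two-stage model. NeurIPS 2022.
10. B. Kalyanasundaram, K. Pruhs. An optimal deterministic algorithm for online b-matching. Theoretical Computer Science, 2000.
11. R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.
12. A. Lindermayr, N. Megow, L. Paul. Consistency-robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837, 2026.
13. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. Journal of the ACM, 2021.
14. M. Mahdian, H. Nazerzadeh, A. Saberi. Allocating online advertisement space with unreliable estimates. EC 2007.
15. N. Wormald. Differential equations for random processes and random graphs. Annals of Applied Probability, 1995.

## A Related Works

### A.1 Model Comparison

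Predictions that are correct with a fixed probability in each round also appear as ε-accurate predictions [8] and as randomly infused advice [7]. Those papers treat other problems, such as caching and covering. In advice complexity [5], the advice is reliable and its length is the resource being measured.

### A.2 Problem-Specific Related Work

Mahdian, Nazerzadeh and Saberi [14] favor a recommended advertiser by a multiplicative factor. Boosted-Ranking applies their idea to the random scores $1-y_v$. Choo et al. [1] show that 1-consistency limits robustness to $1/2$, and Jin and Ma [9] find the exact trade-off for two stages.

For fractional matching with adversarial arrivals, the best published trade-offs we know are those of [2] (unweighted) and [12] (vertex-weighted). They guarantee the larger of $R\le1-1/e$ times the optimum and $C\le1$ times the value of the advised matching. Such a guarantee exceeds $1-1/e$ only when the advised matching itself does, so it does not imply our bounds under heavy corruption.

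## B Proofs and Algorithm for Integral Matching

### B.1 Pseudocode of Boosted-Ranking

> Draw independent uniform ranks $y_z\in[0,1]$ for $z\in V$. When $u$ arrives with guidance $\gamma$:
> 1. Give each neighbor $z\ne\gamma$ the key $y_z$.
> 2. If $\gamma\in N(u)$, give it the key $(y_\gamma-\tau)/(1-\tau)$, or $-\infty$ if $\tau=1$.
> 3. Match $u$ to the free neighbor of smallest key, if there is one.

### B.2 Proof of Lemma 3

Let $A$ and $A'$ be the sets of unmatched nodes in the runs on $G$ and $G-z$. We claim that $A\supseteq A'$ at all times. Suppose a request takes $a\in A$ in the first run. If $a\in A'$, then $a$ also has the smallest key in the second run and is taken there too. So the inclusion is preserved, and $Y\le Y^{-z}$.

The two runs agree until $z$ is taken. Thus $z$ is free exactly when, at each earlier request adjacent to $z$, its key exceeds the key chosen in the run on $G-z$ (read as $\infty$ if nothing is chosen). The chosen keys do not depend on $y_z$, and the keys of $z$ increase with $y_z$. This gives the threshold. ∎

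### B.3 Proof of Lemma 4

(i) Since $(wf)'=f$, the function $F+1-wf$ is constant. Evaluating at $1$ and at $0$ gives $c=F(1)=1-\exp(-\int_0^11/w)$. Let $\bar w=\int_0^1w=1-p\tau/2+\beta\tau^2$. Jensen's inequality and $\ln\bar w\ge1-1/\bar w$ give
$$c\ge1-e^{-1/\bar w}\ge1-\bar w/e.$$

(ii) Put $a=1-p\tau+d>0$. Then $w(y)=a+p\tau y+d(1-y)$ and $f'/f=(1-w')/w=a/w$. If $p\tau\ge d$, then $a/w\ge a/(1+d)\ge1-p\tau$. Otherwise $a\ge1$ and $a/w\ge a/(a+d)\ge1-d$. Hence
$$0<1-\max\{p\tau,d\}\le f'/f\le1.$$
Since $\rho(y)=(1+d(1-y))f(y)$, we get $\rho'\ge(1-\max\{p\tau,d\}-d)f$. The bound $\tau\le2/5$ gives $d\le\beta/8$, so both $1-p\tau-d$ and $1-2d$ are at least $3\beta/4$. Finally, $\rho\le\rho(1)=1/(1+d)\le1$.

(iii) Since $f'\le f$, the function $(1-y)f(y)$ is nonincreasing, and $f(y)\le f(\theta)e^{y-\theta}$ for $y\ge\theta$. With $\delta=\tau(1-\theta)\le2/5$, the integral is at most
$$f(\theta)(e^\delta-1-\delta)\le\tfrac23\delta^2f(\theta)\le\Lambda(\theta).\qquad∎$$

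### B.4 Proof of Lemma 5

If $h=v$ or $h\notin N(u)$, then $Z_{\rm b}\ge Z_0$. Otherwise, bad guidance changes the decision exactly on the event $B=\{h\text{ is free},\ Y<y_h<\varphi(Y)\}$, and
$$Z_0-Z_{\rm b}=\mathbf 1_B\,(f(y_h)-f(Y))+\mathbf 1_B\,\mathbf 1\{v_0=v\}\,f(y_v).$$
Fix all ranks except $y_h$. On $B$ we have $Y=Y^{-h}$. By Lemma 4(iii), the first term therefore has expectation at most $\Lambda(Y^{-h})$. This is at most $\Lambda(Y)$ for every value of $y_h$, because $Y\le Y^{-h}$.

The second term vanishes unless $v$ is the lowest free neighbor of $u$ in the run on $G-h$. Suppose it is, and put $a=\max\{\xi_h,y_v\}$. The event $B$ requires $a<y_h<\varphi(y_v)\le\varphi(a)$, so it has probability at most $\tau(1-a)$.

On the other hand, whenever $y_h>a$, both $h$ and $v$ are free and $v_0=v$. Lemma 3, applied to $v$, then gives $Y^{-v}\le y_h<\infty$. So the event $\{v_0=v,\ Y^{-v}<\infty\}$ has probability at least $1-a$, which bounds the second term as claimed. ∎

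### B.5 Proof of Lemma 6

Good guidance changes the decision exactly on the event $H=\{v\text{ is free},\ Y<y_v<\varphi(Y)\}$, where it raises $Z$ from $1-f(Y)$ to $1$. Together with Lemma 5, this gives $p\,\mathbb E[Z_{\rm g}]+\beta\,\mathbb E[Z_{\rm b}]\ge\mathbb E[W]$, where
$$\begin{aligned}W={}&1-\rho(Y)+f(y_v)\mathbf 1\{v\text{ is not free}\}\\&+f(y_v)\mathbf 1\{v_0=v\}\big(1-\beta\tau\mathbf 1\{Y^{-v}<\infty\}\big)+pf(Y)\mathbf 1_H .\end{aligned}$$
Fix all ranks except $y=y_v$, and let $\theta=Y^{-v}$.

If $\theta=\infty$, then either $v$ is not free or $v_0=v$. So $W\ge f(y)$, and $\int_0^1W\,dy\ge F(1)=c$.

Now let $\theta\le1$. By Lemmas 3 and 4(ii), $\rho(Y)\le\rho(\theta)$ for every $y$. We distinguish three ranges.

- **$y<\theta$.** If $v$ is not free, then $W\ge1-\rho(\theta)+f(y)$. If it is free, then $v_0=v$ and $W=1-\rho(y)+(1-\beta\tau)f(y)$. Lemma 4(ii) gives $\rho(\theta)-\rho(y)\ge\frac34\beta f(y)(\theta-y)$. In both cases,
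$$W\ge1-\rho(\theta)+f(y)-\beta f(\theta)\big(\tau-\tfrac34(\theta-y)\big)^+ .$$
- **$\theta<y<\varphi(\theta)$.** Either $v$ is not free, or $H$ holds with $Y=\theta$. In both cases, $W\ge1-\rho(\theta)+pf(\theta)$.
- **$y>\varphi(\theta)$.** Here $W\ge1-\rho(\theta)$.

Since $\beta\int_0^\infty(\tau-\frac34s)^+ds=d$, integration yields
$$\int_0^1W\,dy\ge1-\rho(\theta)+F(\theta)-d\,f(\theta)+p\tau(1-\theta)f(\theta)=F(\theta)+1-w(\theta)f(\theta)=c.\qquad∎$$

### B.6 Proof of Theorem 1

(a) Whether the round of $u$ is bad is independent of the ranks and of earlier rounds. So Lemma 6 gives $\mathbb E[Z]\ge c$ for every edge of $M^*$. Shares are nonnegative, never decrease, and sum to the size of the algorithm's matching. Summing over $M^*$ and applying Lemma 4(i) proves the claim.

(b) We refine the usual argument for maximal matchings. Call an edge of $M^*$ *intact* if its request has not been served and its other endpoint is unmatched. Let $D_t$ count the edges that stop being intact in round $t$. Let $I_t$ indicate that request $t$ has a free neighbor. This is the payoff of the round, and it is determined before the round is declared good or bad.

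In every round, $D_t\le2I_t$. In a good round, $D_t\le I_t$, because the request either takes its own intact edge or has no intact edge. Hence $|M^*|=\sum_t\mathbb E[D_t]\le(1+\beta)\sum_t\mathbb E[I_t]$.

For the anytime claim, the guide uses the answer history, as the model of [3] permits. It matches the remaining requests to the free nodes by augmenting paths, in arrival order, and suggests the partner of the current request. Augmentation never unmatches a request, so this matching is maximum on every prefix of the remaining requests.

Fix an interval, and now let $D_t$ be the decrease in round $t$ of the maximum matching size between the interval's unserved requests and the free nodes. Again $D_t\le2I_t$. In a good round, $D_t\le I_t$, since the suggested edge belongs to such a maximum matching. Summing over the interval, conditioned on the earlier answers, completes the proof. ∎

### B.7 Proof of Corollary 2

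For the second claim, toss one coin at the start. Use trust parameter $1$ with probability $\tau$, and trust parameter $0$ otherwise. Theorem 1 gives the ratio $R=\frac\tau{1+\beta}+(1-\tau)(1-\frac1e)\ge\frac12$.

Let $C(\tau)=\int_0^1e^{-(1-\tau)s}ds$, so that $S=\max\{\frac12,(1-\beta\tau)C\}$. Since $C''\ge2-5/e>1/8$,
$$C\le\tau+(1-\tau)(1-1/e)-\tau(1-\tau)/16,$$
with strict inequality for $0<\tau<1$. By Jensen's inequality, $1\ge\sqrt C\ge e^{-(1-\tau)/4}\ge1-(1-\tau)/4$. The AM–GM inequality then gives
$$\frac1{1+\beta}+\beta C\ge2\sqrt C-C=1-(1-\sqrt C)^2\ge1-\frac{1-\tau}{16}.$$
Multiplying by $\tau$ and combining the two displays gives $R\ge(1-\beta\tau)C$, strictly for $0<\tau<1$.

For the first claim, $\tau=p/4$ in Theorem 1(a) gives a gain of $p^2(2-\beta)/(16e)\ge p^2/(16e)$. The strict comparison with $S(\tau,\beta)$ follows from $R\le\max\{\frac1{1+\beta},1-\frac1e\}$ when $0<\tau<1$, and is immediate when $\tau\in\{0,1\}$. ∎

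## C Proofs and Algorithm for Fractional Matching

### C.1 Pseudocode of Reserve-and-Fill

> When $u$ arrives:
> 1. If $\sum_{v\in N(u)}(1-x_v)\le1$, fill all neighbors and end the round.
> 2. Let $\theta\in[0,1]$ be the smallest solution of $\sum_{v\in N(u)}(\theta-x_v)^++\psi(\theta)-\theta=1$.
> 3. Raise every neighbor below level $\theta$ to level $\theta$. Let $z$ be one of the raised nodes.
> 4. If the guidance names a neighbor whose level $y$ is below $\psi(\theta)$, raise it to $\psi(\theta)$. Otherwise set $y=\psi(\theta)$.
> 5. Add $y-\theta$ to the level of $z$.

The left side in step 2 is continuous, below $1$ at $\theta=0$ by (2), and above $1$ at $\theta=1$. So $\theta$ exists. Step 3 uses mass $1-\psi(\theta)+\theta>0$, so $z$ exists.

If the guidance names $z$, then $y=\theta$ and step 5 does nothing. In every case, steps 4 and 5 together fill each height in $[\theta,\psi(\theta)]$ exactly once. The request thus spends exactly one unit.

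### C.2 Proof of Lemma 8

Put $\theta=\Theta(t)$. By (2), the left side equals
$$1-g(t)e^{-\beta t}+(1+\beta)Q(\Theta(t))-\beta Q(\Theta(t-T)).$$
This is continuous on $[0,L]$ and equals $Q(1)=c^*(\beta)$ at $t=0$. We have $\frac{d}{dt}Q(\Theta(t))=-e^{-\beta t}g(t)$, also for $t<0$, and $\beta e^{\beta T}=1$. So for $t\notin\{0,T\}$ the derivative of the display is
$$e^{-\beta t}\big(-g'(t)-g(t)+g(t-T)\big)=0.\qquad∎$$

### C.3 Proof of Theorem 7

When a request adds mass $dx$ to a node at level $x$, give $q(x)\,dx$ to the node and $(1-q(x))\,dx$ to the request. All shares are nonnegative, they sum to the payoff, and node $v$ holds $Q(x_v)$.

Fix $(u,v)\in M^*$ and condition on the earlier rounds. If step 1 applies, then $v$ holds $Q(1)=c^*(\beta)$.

Otherwise $\theta$ is determined by the conditioning. Whatever the guidance, $u$ receives at least $(1-\psi+\theta)(1-q(\theta))$ in step 3 and exactly $\int_\theta^\psi(1-q)$ in steps 4 and 5. Node $v$ ends at level at least $\theta$, and at least $\psi$ if the round is good, which has probability at least $p$. By Lemma 8, the expected shares of $u$ and $v$ total at least $c^*(\beta)$. Summing over $M^*$ proves the theorem. ∎

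## D Proofs of the Upper Bounds

### D.1 Proof of Lemma 10

Fix a small $\varepsilon>0$ such that $K=L/\varepsilon$ is an integer, and put $J=\lfloor T/\varepsilon\rfloor+1$. We let $n=|V|$ tend to infinity first, and then $\varepsilon$ to zero. Constants in $O(\cdot)$ depend only on the parameters of the lemma.

We construct a random instance and corruption, independent of which rounds are bad. By averaging, it suffices to bound the expected payoff of a deterministic fractional algorithm.

**The graph.** We maintain a *pool*, initially $V$. At the start of phase $j=0,\dots,K-1$, let $n_j$ be its size. Remove from it two disjoint, uniformly random ordered lists: $a_j=\lfloor\varepsilon n_j\rfloor$ *targets* and $b_j=\lfloor\lambda a_j\rfloor$ *decoys*. The decoys return to the pool at the start of phase $j+J$.

The phase has one request for each target, in order. A request is adjacent to all nodes except the targets of earlier requests. After the last phase, the remaining nodes become targets of further such requests, in a fixed order. The graph is upper triangular, and its unique perfect matching pairs each request with its target.

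The pool sizes are deterministic. They satisfy $n_j\ge(1-2\varepsilon)^Kn$ and
$$n_{j+1}=n_j-a_j-b_j+b_{j+1-J},\qquad\text{with }b_i=0\text{ for }i<0.$$
Up to rounding, this is Euler's scheme for $\mu$. The function $\mu$ is Lipschitz on $[0,L]$, and the single jump of the delayed term affects $O(1)$ steps. The discrete Grönwall inequality therefore gives
$$n_j/n=\mu(j\varepsilon)+O(\varepsilon)+o(1).\tag{4}$$

**The corruption.** If $\lambda=1$, the bad guidance for the $i$-th request of a phase is its $i$-th decoy. This corruption is static.

If $\lambda=\beta$, the bad guidance is the first decoy of the phase that has not yet been shown. This corruption is reactive. If no decoy is left, the bad guidance is the target itself, and we call the round *irregular*. By the law of large numbers, the expected numbers of irregular rounds and of unused decoys are $o(n)$.

After the last phase, the bad guidance is arbitrary.

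**Information.** We only help the algorithm by revealing more. After each round we reveal its target and whether it was bad, and for $\lambda=1$ also its decoy. After each phase we reveal the unused decoys.

A node is *dead* once it is revealed as a target. It is *sheltered* from the moment it is revealed as a decoy until it returns to the pool. All other nodes are *exposed*. Given everything revealed, the unrevealed entries of the current lists are uniformly random distinct exposed nodes.

**The potential.** Give the requests of phase $j$ the times $j\varepsilon+i\Delta_j$ for $0\le i<a_j$, where $\Delta_j=\varepsilon/a_j$. Let $\pi(t)=\min\{1,e^{\kappa(t-L)}\}$. At time $t$, define
$$P_v=\begin{cases}0&\text{if $v$ is dead,}\\ \pi(t)&\text{if $v$ is exposed,}\\ \pi((j+J)\varepsilon)&\text{if $v$ is sheltered as a decoy of phase $j$,}\end{cases}\qquad\Phi=\sum_v(1-x_v)P_v .$$
Returning to the pool does not change $P_v$. Every node that is not dead has $P_v\ge\pi(t)$. Initially $\Phi=ne^{-\kappa L}$. At time $L$, the potential is the remaining capacity of the nodes that are not dead, so it bounds all later payoff.

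**One regular round.** Consider a round of phase $j$, at time $t$, that is not irregular. Let $m$ be the number of exposed nodes. Since $(1-2\varepsilon)n_j\le m\le n_j$, we have $\Delta_j=(1+O(\varepsilon))/(m-1)$ for large $n$.

The suggested node $h$ is uniform among the exposed nodes, whether the round is good or bad. Condition on the past and on $h$, which fixes the algorithm's allocation. Primes denote values after the round.

Node $h$ dies with probability $p$ and becomes sheltered with probability $\beta$. By (3),
$$\mathbb E[P_h']\le\beta e^{\kappa(T+\varepsilon)}\pi(t)\le\pi(t)+O(\varepsilon).$$
Every other exposed node $v$ dies with probability $\beta/(m-1)$ and becomes sheltered with probability $(\lambda-\beta)/(m-1)$. Again by (3),
$$\begin{aligned}\frac{\mathbb E[P_v']}{\pi(t)}&\le\Big(1-\frac\lambda{m-1}\Big)e^{\kappa\Delta_j}+\frac{\lambda-\beta}{m-1}e^{\kappa(T+\varepsilon)}\\&=1+\frac{\kappa-\beta+(\lambda-\beta)(e^{\kappa T}-1)+O(\varepsilon)}{m-1}\le1+\frac{O(\varepsilon)}{m-1}.\end{aligned}$$
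The values of the remaining nodes do not change. If the algorithm assigns total mass $r\le1$ in this round, then
$$\mathbb E[\Phi']\le\sum_v(1-x_v')P_v+O(\varepsilon)\le\Phi-\pi(t)r+O(\varepsilon).$$
Therefore
$$r+\mathbb E[\Phi']-\Phi\le1-\pi(t)+O(\varepsilon).\tag{5}$$

**Summation.** In an irregular round, (5) holds with an extra term $n\kappa\Delta_j$, which is bounded independently of $n$. Revealing an unused decoy raises $\Phi$ by at most $1$. These corrections total $o(n)$ in expectation.

Summing (5) and using (4), the expected payoff divided by $n$ is at most
$$e^{-\kappa L}+\int_0^L\big(1-e^{\kappa(t-L)}\big)\mu(t)\,dt+O(\varepsilon)+o(1)=\int_0^L\mu+O(\varepsilon)+o(1).$$
The optimum is $n$, and the lemma follows. ∎

### D.2 Proof of Lemma 11

(i) Let $b=e^{-T}=\beta^{1/\beta}$. For $0\le r\le T$,
$$g(r)=e^{-r},\qquad g(T+r)=(b+r)e^{-r},\qquad\Theta(T+r)=(1+b+r)e^{-r}-1.$$
As $\beta$ grows, $s$ increases and $T$ decreases, and at $\beta=0.6$ we have $s<0.81<T$. Hence $s\le T$ and $L=T+s$. This gives
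$$c^*(\beta)=\frac{1-\beta b}{1+\beta}+\beta\int_0^s(b+r)e^{-(1+\beta)r}dr .$$
Integrating by parts and using $b+s=e^s-1$,
$$\begin{aligned}(1+\beta)\int_0^s(b+r)e^{-(1+\beta)r}dr-b&=e^{-(1+\beta)s}-e^{-\beta s}+\int_0^se^{-(1+\beta)r}dr\\&=\beta\int_0^se^{-\beta r}(1-e^{-r})\,dr .\end{aligned}$$
This proves the formula. The last integral is at most $s^2/2\le b$, which proves the inequality.

(ii) We prove a slightly more general statement, for use in Theorem 9. Let $(\nu,\kappa)$ be $(1,\beta)$ or $(1/\beta,\,2-1/\beta)$, and let $T=\ln(1/\beta)/\kappa$. Let $g_\nu$ vanish on $(-\infty,0)$ and satisfy $g_\nu(t)+\nu\int_{t-T}^tg_\nu=1$ for $t\ge0$. As in Section 4, $0<g_\nu\le1$ on $[0,\infty)$, and some $L\ge1$ satisfies $\int_0^Lg_\nu=1$. We claim that
$$\int_0^Le^{-\kappa t}g_\nu(t)\,dt=1-\frac1e+\frac{p^2}{2e}+O(p^3).\tag{6}$$

We have $T=p+O(p^2)$ and $\nu=1+O(p)$. Put $\bar g=1/(1+\nu T)$ and $\eta=g_\nu-\bar g$. On $[0,T]$,
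$$\eta(t)=e^{-\nu t}-\bar g=T-t+O(p^2).$$
For $t\ge T$ we have $\eta(t)=-\nu\int_{t-T}^t\eta$. Once $\nu T<1$, the maximum of $|\eta|$ therefore shrinks by a factor $\nu T$ from each interval $[jT,(j+1)T]$ to the next. Thus $\int_T^\infty|\eta|=O(p^3)$. It follows that both $\int_0^L\eta$ and $\int_0^Le^{-\kappa t}\eta(t)\,dt$ equal $p^2/2+O(p^3)$.

For both choices of parameters, $\kappa/\bar g=\kappa+\nu\ln(1/\beta)=1+p^2/2+O(p^3)$. Since $\bar gL=1-p^2/2+O(p^3)$, we get $\kappa L=1+O(p^3)$. The left side of (6) is therefore
$$\frac{p^2}2+\frac{\bar g}\kappa(1-e^{-\kappa L})+O(p^3)=\frac{p^2}2+\Big(1-\frac{p^2}2\Big)\Big(1-\frac1e\Big)+O(p^3).$$
This proves (6), and the case $\nu=1$ is (ii). ∎

### D.3 Proof of Theorem 9

We apply Lemma 10 three times.

(a) Take $\lambda=\kappa=\beta$ and $T=\ln(1/\beta)/\beta$. Both conditions in (3) hold with equality, and $\mu(t)=e^{-\beta t}g(t)$. The resulting bound is $c^*(\beta)$.

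(b) Take $\lambda=1$, $\kappa=\beta$ and $T=0$. Then $\mu(t)=e^{-t}$ and $e^{-pL}=\beta$. The resulting bound is $1-e^{-L}=1-\beta^{1/p}$.

(c) For $\beta>1/2$, take $\lambda=1$, $\kappa=2-1/\beta$ and $T=\ln(1/\beta)/\kappa$. Both conditions in (3) hold with equality, since $\kappa+p^2/\beta=\beta$. Here $\mu(t)=e^{-\kappa t}g_{1/\beta}(t)$, so (6) gives the bound. ∎

### D.4 Proof of Corollary 12

Everything except the constant $0.04$ follows directly from Corollary 2, Theorems 7 and 9, and Lemma 11.

The second term of the formula in Lemma 11(i) increases with $\beta$. Indeed, $s<1$ increases, and so does $\beta^2e^{-\beta r}/(1+\beta)$ for each $r\le1$. At $\beta=0.582$ we have $s<0.78$, and the term is below $0.039$. This settles $\beta\le0.582$.

The last sentence of Theorem 7, together with Theorem 9(a), shows that $c^*$ is nonincreasing. For $\beta\ge0.582$ we therefore have
$$c^*(\beta)<\frac1{1.582}+0.039<1-\frac1e+0.04.\qquad∎$$

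## E Two Remarks on Ranking-DTB

These remarks justify the comments in Section 1.3 and are not used elsewhere.

**Consistency.** Let $\beta=0$ and $0<\tau<1$. Let request $i$ be adjacent to $v_i,\dots,v_n$, so that the guide suggests $v_i$. Suppose $k\ge1$ of these $m=n-i+1$ nodes are free. They have been treated symmetrically so far, so $v_i$ is free but not the lowest-ranked free node with probability $(k-1)/m$.

The number of free nodes that still have future edges thus drops by $1+(1-\tau)(k-1)/m$ in expectation, and never by more than $2$. By the differential equation method [15], with $x=m/n$, the ratio $k/n$ converges to
$$\frac{x-(1-\tau)x^{1-\tau}}{\tau}$$
until this expression vanishes, at $x=(1-\tau)^{1/\tau}$. The competitive ratio on this instance therefore tends to $1-(1-\tau)^{1/\tau}$. At $\tau=1/2$ this is $0.75$, whereas $S(\frac12,0)>0.786$.

**Anytime ratio.** Let $\beta=1$ and let the guidance always be infeasible, so that Ranking-DTB behaves as Ranking. Take disjoint sets $A$ and $B$ of size $n$, and further nodes $z_1,\dots,z_K$. Issue requests with neighborhoods $\{z_i,z_{i+1}\}$ for $i<K$, followed by one with neighborhood $\{z_K\}\cup B$.

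Condition on the answers $z_1,\dots,z_K$. This event has positive probability and forces all of $B$ to rank above all the $z_i$. As $K\to\infty$, all of $A$ ranks below all of $B$ with probability tending to one.

Now issue $n$ requests adjacent to $A\cup B$, followed by $n$ requests adjacent to $A$. On this interval the algorithm's expected payoff tends to $n$, while the optimum is $2n$. The anytime ratio is thus at most $1/2$, whereas $S(\tau,1)>1/2$ for $\tau<1-\ln2$.
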